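# Replay Order Matters for Reachability with Linear Features and Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

*Backward replay* is observed to speed up Q-learning for *reachability*. We prove that the order of replay can change sample complexity by a polynomial factor. We consider Markov Decision Processes (MDPs) without non-terminal end components, equipped with $d$ linear features that are closed under Bellman backups. The data come from an unknown, history-dependent rule that keeps covering all feature directions evenly.

For bounded hitting time, Q-learning with backward replay and periodically frozen targets finds an $\varepsilon$-optimal policy from $\tilde O(d/\varepsilon^2)$ transitions. It uses $\tilde O(d)$ bits besides the read-only data. In the worst case over the same instances, every learner that ignores the order of the data needs $\tilde\Omega(d^2/\varepsilon^2)$ transitions, whatever its memory. This includes certainty equivalence, least squares and uniform replay. Every online learner with $M\ge d$ bits needs $\tilde\Omega(d^3/(M\varepsilon^2))$ transitions. We also give a tabular evaluation problem on which backward replay needs $\tilde O(|S|)$ transitions, while every method based on transition counts needs $\tilde\Omega(|S|^2)$.

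## 1 Introduction

A reinforcement learning (RL) agent can use its experience in several ways. It can update on each transition and discard it. It can pool the transitions, and then fit a model or replay them at random. It can also replay them from last to first (Lin 1992). Only the third option uses both a buffer and the order within it.

Chang and Bansal (2026) found that this choice has a large effect for *reachability*, the objective at the base of specification-guided RL. They proved that undiscounted Q-learning converges on MDPs with no non-terminal maximal end component (MEC). In their experiments, backward replay needed far fewer samples than either online updating or a model-based baseline. Their convergence proof, however, treats reversal as a perturbation that vanishes. It leaves open whether a better online or model-based learner could always do as well.

We show that neither can. We work with $d$ linear features, which include the Q-table as a special case. The data are *adaptively collected*: an unknown rule chooses what to sample next from what it has seen. A replay buffer filled by another learning agent is of this kind.

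The upper bounds rest on an exact identity. A backward update reads values that depend on later samples, so its raw noise is not a martingale difference. We instead follow the *query* forward through the data. This expresses the final error as a martingale plus a boundary term, at every step size. An energy inequality then controls both terms, with no discount factor and no mixing assumption.

The lower bounds rest on one Gaussian feedback process. At one feedback strength, reversing its data produces the data of a different MDP with a different optimal action. At half that strength, the only evidence about the optimal action links early feature vectors to later outcomes, so an online learner has to remember the vectors.

Our main results are the following. In the first three the features are closed under Bellman backups, the data cover them evenly (Definition 3), and $1/\varepsilon$ is at most polynomial in $d$.

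1. Backward replay with frozen targets learns an $\varepsilon$-optimal policy from $\tilde O(T^6d/\varepsilon^2)$ transitions, where $T$ is a known bound on the expected hitting time (Theorem 2). The number of states does not enter.
2. Already for $T=1$, a learner that is insensitive to reversing the data needs $\tilde\Omega(d^2/\varepsilon^2)$ transitions (Theorem 3).
3. Already for $T=1$, an online learner with $M\ge d$ bits needs $\tilde\Omega(d^3/(M\varepsilon^2))$ transitions (Theorem 4).
4. For evaluating a policy from its own episodes, targets need not be frozen and only that policy's values need be linear (Theorem 1). This gives a quadratic separation from count-based methods on tabular instances (Theorem 5).

We know of no earlier result that separates backward replay from all learners of either class. Our algorithms use a constant step size and reverse many episodes at once, so we do not claim to explain the particular benchmark figures of Chang and Bansal.

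## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

**Markov Decision Processes.** A finite MDP has non-terminal states $\mathcal S_{\rm nt}$, absorbing terminal states, a set $\mathcal S_{\mathcal G}$ of terminal targets, an initial state $i_0$ and a kernel $P$. At most $A$ actions are enabled at each state. We write $x=(s,a)$ for a pair with $s\in\mathcal S_{\rm nt}$, and $P_xf=\sum_{s'}P(s'\mid x)f(s')$. Each pair has a known feature vector $\phi(x)\in\mathbb R^d$ with Euclidean norm $|\phi(x)|\le1$.

**Policies and Reachability.** A policy $\pi$ fixes one action per state. The probabilities of reaching $\mathcal S_{\mathcal G}$ under $\pi$ are $V^\pi(s)$ and $Q^\pi(x)$, with optima $V^*$ and $Q^*$. A policy is *$\varepsilon$-optimal* if $V^\pi(i_0)\ge V^*(i_0)-\varepsilon$.

**Logs.** A *log* is a sequence of transitions $(x_k,s'_k)$, $k=1,\dots,N$. A *collector* chooses $x_k$ from the earlier transitions and its private randomness, and the simulator returns a fresh $s'_k\sim P(\cdot\mid x_k)$. The collector may follow trajectories or restart anywhere. The learner receives the log but knows neither $P$ nor the collector. We write $\phi_k=\phi(x_k)$.

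### 2.2 Problem Setup

**Assumption 1 (No-EC).** No end component contains a non-terminal state. Equivalently, every policy terminates almost surely from every state.

We let $T\ge1$ bound the expected time to termination over all policies and starting states.

**Assumption 2 (Linear closure).** Let $f$ be any $[0,1]$-valued function on states that equals $1$ on targets and $0$ on the other terminals. Then there is $\theta_f$ with $P_xf=\langle\theta_f,\phi(x)\rangle$ for all $x$.

Tabular MDPs and linear MDPs satisfy this assumption. Our exploration condition can be checked on the log itself.

**Definition 1 (Balanced log).** A log of length $N=nL$ is *$(L,\lambda,\kappa)$-balanced* if each of its $L$ consecutive blocks of $n$ transitions satisfies
$$\lambda I\preceq\frac1n\sum_{k\in\text{block}}\phi_k\phi_k^\top\preceq\kappa\lambda I .$$

Taking traces gives $\lambda\le1/d$, so $\lambda=\Theta(1/d)$ is the best possible coverage.

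**Definition 2 (Learners).** A learner is *time-symmetric* if its output distribution is unchanged when the transitions are listed in reverse order. It is *online with $M$ bits* if it reads the transitions once, in order, and retains at most $M$ bits after each. Computation, a clock and random bits are free.

Any learner that depends only on the multiset of transitions is time-symmetric.

**Definition 3 (Regular instance).** An MDP with a collector is *$(d,L)$-regular* if Assumptions 1 and 2 hold with features in $\mathbb R^d$, and the log is $(L,\frac1{24d},40)$-balanced with probability at least $0.9$. A learner *succeeds* on it if it returns an $\varepsilon$-optimal policy with probability at least $2/3$.

We can now pose our question. *On regular instances, can a time-symmetric learner, or an online learner with little memory, match backward replay?* Sections 3 and 4 bound the cost of backward replay, and Section 5 answers the question negatively.

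### 2.3 Related Work

Palasamudram et al. (2026) and Chang and Bansal (2026) give asymptotic guarantees for tabular reachability, by model-based and model-free means respectively. With function approximation, Sun et al. (2019) exhibit problems that favour model-based learning. Our separation from count-based learning runs in the other direction.

The observation that reverse replay creates a martingale is due to Jain et al. (2021). Agarwal et al. (2022) combine it with frozen targets for discounted MDPs, under a fixed behaviour policy whose chain mixes. Our control algorithm is a version of theirs. Without bootstrapping, our adjoint weights are the decorrelating weights of Deshpande et al. (2018) for adaptive regression. Our energy inequality is akin to the worst-case analysis of Schapire and Warmuth (1996), and the triangular-matrix estimate follows Oswald (1994). Our additions on this side are live undiscounted bootstrapping and a control bound for arbitrary collectors.

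Least-squares methods accept adaptive data through self-normalized bounds, at the cost of extra factors of $d$ (Abbasi-Yadkori et al. 2011; Jin et al. 2021). Lattimore (2023) and Lin et al. (2023) show that such factors can be real for general adaptive designs. The underlying feedback bias is classical in econometrics (Nickell 1981; Mikusheva and Sølvsten 2023). We show that on balanced logs the factor is removable, but not by any time-symmetric learner. Our memory bound uses strong data processing, as in distributed estimation (Braverman et al. 2016; Dagan and Shamir 2018; Hadar et al. 2019).

## 3 Algorithm

Both of our learners call one routine. Its input is a list of features $\phi_k$, rewards $r_k$ and flags $\gamma_k\in\{0,1\}$. The flag says whether entry $k$ bootstraps from entry $k+1$.

**Algorithm 1: Sweep**, with step size $\mu>0$.

1. Set $\theta\gets0$ and $v\gets0$.
2. For $k=N,N-1,\dots,1$:
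$$\theta\gets\theta+\frac{\mu}{1+\mu|\phi_k|^2}\bigl(r_k+\gamma_kv-\langle\theta,\phi_k\rangle\bigr)\phi_k,\qquad v\gets\langle\theta,\phi_k\rangle .$$
3. Return $\hat\theta=\theta$.

**Live targets.** To evaluate $\pi$, suppose each episode in the log starts at a pair of the collector's choice and then follows $\pi$ to termination. Set $r_k=\mathbf 1[s'_k\in\mathcal S_{\mathcal G}]$ and $\gamma_k=\mathbf 1[s'_k\in\mathcal S_{\rm nt}]$, and run one sweep. Each update reads the value just written by its successor. With one-hot features this is tabular backward replay with step size $\mu|\phi(x)|^2/(1+\mu|\phi(x)|^2)$ at $x$.

**Frozen targets.** For control, split an arbitrary log into $J$ consecutive epochs of equal length. Every $V_j$ equals $1$ on targets and $0$ on other terminals, and $V_0=0$ on $\mathcal S_{\rm nt}$. For $j=1,\dots,J$, sweep epoch $j$ with $r_k=V_{j-1}(s'_k)$ and $\gamma_k=0$. From the output set $Q_j(x)=\langle\hat\theta,\phi(x)\rangle$, and let $V_j(s)$ be $\max_aQ_j(s,a)$ clipped to $[0,1]$. Return a policy $\hat\pi$ that is greedy for $Q_J$.

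**Space complexity.** Both learners use each transition once and hold $O(d)$ numbers besides the read-only log. With frozen targets each update is non-expansive in $\theta$. Rounding coordinates to multiples of $\sqrt\mu/(N\sqrt d)$ therefore moves the output of a sweep by at most $\sqrt\mu$. This changes only the constant in Theorem 2, and $O(d\log N)$ bits suffice there.

## 4 Proof of Convergence

We first write the error of a sweep as a martingale plus a boundary term, and then bound both by an energy. Full proofs are in Appendix A.

### 4.1 The Adjoint Recursion

Fix $\theta^*$, put $v_k^*=\langle\theta^*,\phi_k\rangle$ for $k\le N$, and let $v^*_{N+1}\in[0,1]$. The input is *consistent with $\theta^*$* if there is a filtration $(\mathcal F_k)$ such that:

- $\phi_k$ and $\gamma_{k-1}$ are $\mathcal F_k$-measurable;
- $r_k+\gamma_kv^*_{k+1}$ is $\mathcal F_{k+1}$-measurable, lies in $[0,1]$, and has mean $v_k^*$ given $\mathcal F_k$.

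The noise $\xi_k=r_k+\gamma_kv^*_{k+1}-v_k^*$ is then a martingale difference.

For a fixed query $w\in\mathbb R^d$, set $w_0=w$ and $\omega_0=\gamma_0=0$. Going *forward* in time, define
$$\delta_k=\omega_k-\gamma_{k-1}\omega_{k-1},\qquad w_k=w_{k-1}-\delta_k\phi_k,\qquad\omega_k=\mu\langle w_k,\phi_k\rangle. \tag{1}$$
These equations have the unique solution $\omega_k=\mu\langle w_{k-1}+\gamma_{k-1}\omega_{k-1}\phi_k,\phi_k\rangle/(1+\mu|\phi_k|^2)$. In particular, $\omega_k$ is $\mathcal F_k$-measurable.

**Property 1 (Martingale identity).** For every $\mu>0$,
$$\langle w,\hat\theta-\theta^*\rangle=\sum_{k=1}^N\omega_k\xi_k-\langle w_N,\theta^*\rangle-\gamma_N\omega_Nv^*_{N+1}.$$

The weight given to a sample is thus settled before its outcome is drawn. Nothing the collector does later can change it.

### 4.2 Contraction of an Energy

Let $E_k=\mu|w_k|^2+\gamma_k\omega_k^2$.

**Property 2 (Stability).** For every input and every $\mu>0$,
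$$E_{k-1}-E_k\ge\delta_k^2+(1-\gamma_k)\omega_k^2 .$$

Cut the index set after every $k$ with $\gamma_k=0$, and call the pieces *runs*. Runs are episodes for live targets and single transitions for frozen targets.

**Property 3 (Contraction).** Let $N\ge3$. Suppose the log is $(L,\lambda,\kappa)$-balanced, all runs have length at most $H\le n$, and $4\mu\kappa\lambda n\ln N\le H$. Then
$$\sum_k\omega_k^2\le H^2\mu|w|^2,\qquad E_N\le e^{-\mu\lambda N/(5H^2)}E_0 .$$

### 4.3 Convergence

**Lemma 1.** Let the input be consistent with $\theta^*$. Suppose $N\ge3$, $H\le n$, $L\ge40H\kappa\ln^2N$ and $\mu=10H^2\ln N/(\lambda N)$. Let $\mathcal B$ be the event that the log is $(L,\lambda,\kappa)$-balanced and all runs have length at most $H$. For every $w$ and $t>0$,
$$\Pr\Bigl(\mathcal B\text{ and }|\langle w,\hat\theta-\theta^*\rangle|>(1+Ht)\sqrt\mu\,|w|\Bigr)\le2e^{-2t^2}.$$

**Theorem 1 (Evaluation).** Suppose $Q^\pi=\langle\theta^*,\phi\rangle$, and run the sweep with live targets and the parameters of Lemma 1. For every pair $x$ and $t>0$, outside an event of probability $2e^{-2t^2}$, the event $\mathcal B$ implies
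$$|\langle\hat\theta,\phi(x)\rangle-Q^\pi(x)|\le(1+Ht)\,H\,|\phi(x)|\sqrt{\frac{10\ln N}{\lambda N}} .$$

*Proof.* Take $v^*_{N+1}=V^\pi(s'_N)$. Then $r_k+\gamma_kv^*_{k+1}=V^\pi(s'_k)$, whose conditional mean is $Q^\pi(x_k)$. Apply Lemma 1 with $w=\phi(x)$. ∎

Under Assumption 1, all episodes have length $O(T\log N)$ with high probability.

### 4.4 From Values to Policies

**Theorem 2 (Control).** Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1)$, and put $J=\lceil2T\rceil\lceil\log_2(8T/\varepsilon)\rceil+1$. Suppose $J$ divides $L$ and
$$L\ge40J\kappa\ln^2N,\qquad\frac N{\ln N}\ge\frac{10^4J^6\ln(2A)}{\lambda\varepsilon^2}.$$
Use frozen targets with $\mu=10J\ln(N/J)/(\lambda N)$. For every collector,
$$\mathbb E\bigl[(V^*(i_0)-V^{\hat\pi}(i_0))\,\mathbf 1[\text{the log is }(L,\lambda,\kappa)\text{-balanced}]\bigr]\le\varepsilon .$$

*Proof sketch.* Each epoch is one step of value iteration, with a sub-Gaussian error at each fixed pair. We propagate $q$-th moments instead of taking a union bound over states. A maximum over actions costs only a factor $A^{1/q}$, which is harmless for $q$ of order $J\log A$. ∎

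Running the algorithm with accuracy $\varepsilon/5$ and applying Markov's inequality gives success on regular instances.

## 5 Lower Bounds

In Sections 5.1–5.3, $d=101m$ is sufficiently large, $L\le d$ and $\varepsilon\le1/16$. We put $G=100m$ and $R=2L$, and take $N=RGb$ for an integer $b\ge1$. The letter $c$ denotes a small absolute constant, and $\mathbf e_k$ is a standard basis vector. Full proofs are in Appendix B.

### 5.1 A Feedback Process

**The MDPs.** Every action leads at once to a target or to a sink, so $T=1$.

- The initial state has $m$ actions. Action $k$ has feature $(0,\mathbf e_k)/\sqrt2\in\mathbb R^G\times\mathbb R^m$ and succeeds with probability $\beta_k$.
- There is a *probe* state $(i,z)$ for each $i\le G$ and each $z\in N^{-4}\mathbb Z^m$ with $|z|\le\sqrt G$. Its one action has feature $(\mathbf e_i,z/\sqrt G)/\sqrt2$ and succeeds with probability $p_i+\langle\beta,z\rangle/\sqrt G$.

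Here $p_i\in[3/8,5/8]$ and $\beta=2\varepsilon\mathbf e_k$ for some $k$. Assumption 2 holds with $\theta_f=\sqrt2(p,\beta)$, and only action $k$ is $\varepsilon$-optimal.

**The process.** Fix $\rho\in\{1,2\}$ and $g\in\mathbb R^m$ with $|g|\le1/(2R)$. Let $(u,\xi_1,\dots,\xi_R)$ and $(z_1,\dots,z_R)$ be standard Gaussian vectors in $\mathbb R^{R+1}$ and $\mathbb R^{mR}$. Make them jointly Gaussian with
$$\operatorname{Cov}(z_t,u)=-g,\qquad\operatorname{Cov}(z_t,\xi_s)=\rho g\,\mathbf 1[s<t].$$
This law exists, because the cross-covariance has squared Frobenius norm at most $2R^2|g|^2<1$. Each $\xi_t$ is independent of $(u,z_{\le t},\xi_{<t})$, so it is fresh noise.

Put $y_t=u+\langle g,z_t\rangle+\xi_t$. Direct calculation gives
$$\operatorname{Cov}(z_t,y_s)=\begin{cases}(\rho-1)g&s<t\\0&s=t\\-g&s>t,\end{cases}\qquad\operatorname{Cov}(y_s,y_t)=\begin{cases}2-|g|^2&s=t\\1+(\rho-2)|g|^2&s\ne t.\end{cases} \tag{2}$$

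**The ideal log.** Take one independent copy of the process for each $i\le G$. Put $\sigma^2=1/(512\,b\ln N)$ and write $\beta=\beta^0+\sigma\sqrt G\,g$, where $\beta^0$ is specified in each proof.

There are $R$ rounds. Each visits every $i$ once, in increasing order in odd rounds and in decreasing order in even rounds. The visit to $i$ in round $t$ uses the pair $(z,y)=(z_t,y_t)$ of copy $i$. Let $\bar z$ be $z$ rounded toward zero to the grid, or $0$ if $|z|>\sqrt G$. The visit records $b$ transitions from $(i,\bar z)$. Transition $j$ succeeds, using an independent coin, with probability
$$Y_j=\tfrac12+\langle\beta^0,z\rangle/\sqrt G+\sigma y+\zeta_j-\bar\zeta\quad\text{clipped to }[0,1].$$
Here $\zeta_1,\dots,\zeta_b$ are fresh $\mathcal N(0,b\sigma^2)$ variables with average $\bar\zeta$. Given $\beta^0$, the map from the pairs $(z,y)$ to the log does not involve $g$.

**Lemma 2 (Simulation).** If a learner succeeds on all $(d,L)$-regular instances with $T=1$ and $A\le d$, then it selects the optimal action from the ideal log with probability at least $0.65$.

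### 5.2 Time-Symmetric Learners

**Theorem 3.** If $N\ln N\le c\,d^2/(L\varepsilon^2)$, no time-symmetric learner succeeds on all $(d,L)$-regular instances with $T=1$ and $A\le d$.

*Proof.* Take $\rho=2$, $\beta^0=\varepsilon(\mathbf e_1+\mathbf e_2)$ and $\sigma\sqrt G\,g=\pm\varepsilon(\mathbf e_1-\mathbf e_2)$. The optimal action is $1$ for one sign and $2$ for the other. The hypothesis ensures
$$|g|^2=\frac{1024\,\varepsilon^2N\ln N}{RG^2}\le\frac1{4R^2}.$$

By (2), $\operatorname{Cov}(z_t,y_s)=g\operatorname{sign}(t-s)$. The covariances within $z$ and within $y$ are unchanged by reversing time or negating $g$. Hence the reversed process for $g$ has the law of the process for $-g$.

The schedule of visits is a palindrome, and the outcomes within a visit are exchangeable. So the reversal of one ideal log has the law of the other. A time-symmetric learner has the same output distribution on both, which contradicts Lemma 2. ∎

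### 5.3 Online Learners

**Theorem 4.** If $M\ge d$ and $N\ln N\le c\,d^3/(L^4M\varepsilon^2)$, no online learner with $M$ bits succeeds on all $(d,L)$-regular instances with $T=1$ and $A\le d$.

*Proof sketch.* Take $\rho=1$ and $g$ proportional to an unknown $\mathbf e_k$. By (2), each $z_t$ is independent of everything seen so far, including its own response. It matters only for later responses. The learner can retain about $M/m$ bits per coordinate in each round. Each such bit yields only about $|g|^2$ units of evidence, up to powers of $R$. ∎

**Comparison.** Let $1/\varepsilon\le\operatorname{poly}(d)$, and choose $L=\operatorname{polylog}(d)$ to satisfy Theorem 2 for all $N\le d^3/\varepsilon^2$. On regular instances with $T=1$ and $A\le d$ we obtain the following.

| Learner | Transitions |
|---|---|
| Backward replay | $\tilde O(d/\varepsilon^2)$ |
| Any time-symmetric learner | $\tilde\Omega(d^2/\varepsilon^2)$ |
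| Any online learner with $M\ge d$ bits | $\tilde\Omega(d^3/(M\varepsilon^2))$ |

The first two rows are tight up to logarithms.

- For the first, sample $d$ pairs with orthonormal features in turn. Let two of them be the initial actions, with success probabilities $\frac12\pm\varepsilon$. Telling them apart takes $\Omega(d/\varepsilon^2)$ transitions.
- For the second, apply (3) from Appendix A to a $\frac12$-net of the unit sphere. On balanced logs this gives $|\sum_k\phi_k\xi_k|=O(\sqrt{\kappa\lambda Nd})$ with high probability, so least squares has error $O(d/\sqrt N)$.

By the third row, an online learner needs $\tilde\Omega(d^2)$ bits to match backward replay. Conversely, $O(d^2)$ numbers suffice, since the affine maps of a frozen-target sweep can be composed as they arrive.

### 5.4 Tabular Instances

Transition counts lose information even without function approximation.

**Theorem 5.** Let $m$ be large and $N=4Lmb$, with integers $L\ge480\ln^2N$ and $b\ge40\ln N$. There is a family of two-step Markov chains with $2m+1$ non-terminal states, each with a collector, such that:

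1. On every member, tabular backward replay with fixed per-state step sizes estimates $V(i_0)$ within $1/\sqrt m$ with probability at least $2/3$.
2. If $N\ln N\le c\,m^2/L^2$, no randomized function of the transition counts does so on every member.

Part 1 applies from $N=\tilde O(m)$ onward, and part 2 up to $N=\tilde\Omega(m^2)$. This theorem separates backward replay from count-based methods only. Monte Carlo averaging also succeeds on this family.

## 6 Conclusion

On adaptively collected, evenly spread data with linear closure, backward replay attains the optimal dependence on dimension and accuracy for reachability, up to logarithms. Discarding the order costs a factor $d$ in samples. Discarding the buffer costs either samples or quadratic memory.

We have not optimized the dependence on the hitting time, and the lower bounds use the learner's ignorance of the collector. It remains open whether control is possible at the same rate with live targets.

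## A Omitted Proofs

**Proof of Property 1.** Let $\theta_k,v_k$ be the values after entry $k$ is processed, with $\theta_{N+1}=0$ and $v_{N+1}=0$. The update is equivalent to
$$\theta_k=\theta_{k+1}+\mu(r_k+\gamma_kv_{k+1}-v_k)\phi_k .$$
Put $\Delta_k=\theta_k-\theta^*$ and $e_k=v_k-v_k^*$. For $k\le N$ we have $e_k=\langle\Delta_k,\phi_k\rangle$ and $\Delta_k=\Delta_{k+1}+\mu(\xi_k+\gamma_ke_{k+1}-e_k)\phi_k$.

Define $B_k=\langle w_k,\Delta_{k+1}\rangle+\gamma_k\omega_ke_{k+1}$. By (1),
$$\begin{aligned}B_{k-1}&=\langle w_k,\Delta_k\rangle+\omega_ke_k\\&=\langle w_k,\Delta_{k+1}\rangle+\omega_k(\xi_k+\gamma_ke_{k+1}-e_k)+\omega_ke_k=B_k+\omega_k\xi_k .\end{aligned}$$
Sum over $k$, using $B_0=\langle w,\hat\theta-\theta^*\rangle$, $\Delta_{N+1}=-\theta^*$ and $e_{N+1}=-v^*_{N+1}$. ∎

**Proof of Property 2.** Squaring $w_{k-1}=w_k+\delta_k\phi_k$ gives $\mu|w_{k-1}|^2\ge\mu|w_k|^2+2\delta_k\omega_k$. Substitute $2\delta_k\omega_k=\delta_k^2+\omega_k^2-\gamma_{k-1}\omega_{k-1}^2$. ∎

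**Proof of Property 3.** Each $\omega_k$ is the sum of the $\delta_j$ in its run up to index $k$. Cauchy–Schwarz and Property 2 give $\sum\omega_k^2\le H^2\sum\delta_k^2\le H^2E_0$, which is the first claim.

Now fix a block $a+1,\dots,a+n$. Let $D$ be the sum of $\delta_k^2+(1-\gamma_k)\omega_k^2$ over the block, so that $E_a-E_{a+n}\ge D$. Let $\omega,\delta\in\mathbb R^n$ collect the entries of the block.

If the run of $k$ starts in the block, then $\omega_k$ is a sum of $\delta_j$ from that run, as above. Otherwise, since $H\le n$, the run ends inside the block at some $l$ with $\gamma_l=0$, and $\omega_k=\omega_l-\sum_{k<j\le l}\delta_j$. The latter formula also holds for $k=a$ when $\gamma_a=1$. Each expression has at most $H$ terms, whose squares occur in $D$. Hence
$$|\omega|^2\le H^2D,\qquad\gamma_a\omega_a^2\le HD .$$

Let $\Phi$ have the features of the block as rows, and let $\Lambda$ be the lower-triangular part of $\Phi\Phi^\top$, including the diagonal. By (1), $\mu\Phi w_a=\omega+\mu\Lambda\delta$.

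Repeated halving writes $\Lambda$ as its diagonal plus $\lceil\log_2n\rceil$ matrices. Each of these consists of submatrices of $\Phi\Phi^\top$ on disjoint rows and columns. Therefore
$$\|\Lambda\|\le(1+\lceil\log_2n\rceil)\kappa\lambda n\le4\kappa\lambda n\ln N\le H/\mu .$$
It follows that $\mu^2\lambda n|w_a|^2\le|\mu\Phi w_a|^2\le4H^2D$. Since $\mu\lambda n\le H$,
$$E_a\le\frac{4H^2D}{\mu\lambda n}+HD\le\frac{5H^2D}{\mu\lambda n}.$$
So $E_{a+n}\le(1-\mu\lambda n/(5H^2))E_a$. Multiply over the $L$ blocks. ∎

**Proof of Lemma 1.** By Hoeffding's lemma, $\exp(s\sum_{j\le k}\omega_j\xi_j-\frac{s^2}8\sum_{j\le k}\omega_j^2)$ is a supermartingale for every real $s$. This holds for any weights with $\omega_k$ measurable in $\mathcal F_k$. Optimizing $s$ gives, for every $v>0$,
$$\Pr\Bigl(\Bigl|\sum\omega_k\xi_k\Bigr|>t\sqrt v\text{ and }\sum\omega_k^2\le v\Bigr)\le2e^{-2t^2}. \tag{3}$$

On $\mathcal B$, Property 3 applies. We may take $v=H^2\mu|w|^2$, and $E_N\le\mu|w|^2/N^2$. Balance and $v_k^*\in[0,1]$ give $|\theta^*|\le\lambda^{-1/2}$. The boundary terms in Property 1 are thus at most $|w|(\lambda^{-1/2}+\sqrt\mu)/N\le\sqrt\mu\,|w|$ in absolute value. ∎

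**Proof of Theorem 2.** Let $\mathcal B$ be the event that the log is balanced. Put $q=2J\ln(2A)$, so that $A^{J/q}\le2$, and write $\|Y\|=(\mathbb E|Y|^q\mathbf 1_{\mathcal B})^{1/q}$.

*One epoch.* Given the earlier epochs, the input of epoch $j$ is consistent with $\theta_{V_{j-1}}$. Lemma 1 applies with $H=1$, length $N/J$ and $L/J$ blocks. Integrating its tail bound gives, for every $x$,
$$\|Q_j(x)-P_xV_{j-1}\|\le\sqrt\mu\,(1+\sqrt{q/2})\le2\sqrt{q\mu}.$$

*All epochs.* Let $Q_j^*$ and $V_j^*$ be the exact value-iteration iterates from $V_0$, and put $D_j=\max_x\|Q_j(x)-Q_j^*(x)\|$. A maximum of $A$ variables has norm at most $A^{1/q}$ times the largest norm. Clipping only reduces the error, and Minkowski's inequality handles the average $P_x$. So $D_j\le2\sqrt{q\mu}+A^{1/q}D_{j-1}$ with $D_0=0$, which gives $D_J\le4J\sqrt{q\mu}$.

*The policy.* By Markov's inequality, any policy survives $\lceil2T\rceil$ steps with probability at most $1/2$. It therefore survives $J-1$ steps with probability at most $\varepsilon'=\varepsilon/(8T)$, and so $0\le Q^*-Q_J^*\le\varepsilon'$.

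Let $F(s)=\max_a|Q_J(s,a)-Q_J^*(s,a)|$, with $F=0$ on terminals. Greediness gives $V^*(s)-Q^*(s,\hat\pi(s))\le2F(s)+\varepsilon'$. Summing these gaps along the first $J$ steps, and charging $\varepsilon'$ for survival beyond them,
$$V^*(i_0)-V^{\hat\pi}(i_0)\le2\sum_{t<J}\mathbb E^{\hat\pi}F(s_t)+(T+1)\varepsilon' .$$

The law of $s_t$ under any policy is at most $A^t$ times its law under uniformly random actions, and the latter does not depend on the log. Hence
$$\mathbb E^{\hat\pi}F(s_t)\le A^{t/q}\bigl(\mathbb E^{\rm unif}F(s_t)^q\bigr)^{1/q}.$$
By Jensen's inequality, the expectation of the right side on $\mathcal B$ is at most $A^{(t+1)/q}D_J\le2D_J$. The total is at most $16J^2\sqrt{q\mu}+\varepsilon/4\le\varepsilon$. ∎

## B Lower-Bound Proofs

We use two standard facts.

**(F1)** The singular values of a $G\times m$ standard Gaussian matrix lie within $\sqrt G\pm(\sqrt m+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001).

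**(F2)** Let $\mathcal N$ be the standard Gaussian law on $\mathbb R^G$, let $\zeta\sim\mathcal N$ be independent of $X$, and let $\eta\in[0,1]$. Then
$$\mathrm{KL}\bigl(\sqrt\eta X+\sqrt{1-\eta}\,\zeta\,\big\|\,\mathcal N\bigr)\le\eta\,\mathrm{KL}(X\,\|\,\mathcal N).$$
This is entropy decay for the Ornstein–Uhlenbeck semigroup (Bakry et al. 2014, Chapter 5).

**Proof of Lemma 2.** Draw $u_1,\dots,u_G$, and let $p_i$ be $\frac12+\sigma u_i$ clipped to $[3/8,5/8]$. For each value of $u$ we define a collector for the resulting MDP. It follows the schedule of the ideal log. At a visit to $i$ it draws $z$ from its conditional law given $u_i$ and the earlier variables $z,\xi$ of copy $i$. It then queries $(i,\bar z)$ exactly $b$ times. It remains to say how it obtains the new $\xi$.

*Coupling.* Call the visit *good* if $|\sigma u_i|\le1/8$ and $|z|\le\sqrt G$. Then
$$v=\tfrac12+\sigma u_i+\langle\beta,z\rangle/\sqrt G\in[1/4,3/4].$$
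Given the past and $z$, the variables $Y_j=v+\sigma\xi+\zeta_j-\bar\zeta$ are independent $\mathcal N(v,1/(512\ln N))$. So the ideal outcomes are independent coins with success probability within $N^{-4}$ of $v$. The same is true of the real outcomes, by the choice of grid.

The two outcome sequences can thus be coupled to agree with probability at least $1-2bN^{-4}$. The collector draws $\xi$ and the ideal outcomes from this coupling, conditionally on the real outcomes. At other visits it draws them independently of the real outcomes. In both cases $\xi$ is standard Gaussian given the past and $z$, so the process has exactly the required law.

Some visit fails to be good with probability at most $2GN^{-4}+RGe^{-24m}$. The real and ideal logs therefore agree with probability $1-o(1)$ as $d\to\infty$.

*Balance.* A block consists of two rounds, whose rounded vectors form $G\times m$ matrices $Z_1,Z_2$. Put $Z_\pm=(Z_1\pm Z_2)/\sqrt2$. Before rounding these are standard Gaussian matrices. By (F1) with $t=\sqrt m$, with probability $1-o(1)$ all their singular values lie in $[\sqrt{G/2},\sqrt{2G}]$, in every block.

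The block average of $\langle(a,a'),\phi_k\rangle^2$ is
$$\frac1{2G}\left(\Bigl|a+\frac{Z_+a'}{\sqrt{2G}}\Bigr|^2+\frac{|Z_-a'|^2}{2G}\right).$$
The bracket lies between $\frac1{12}$ and $3$ times $|a|^2+|a'|^2$. So the log is $(L,\frac1{24d},40)$-balanced.

*Conclusion.* For large $d$, agreement and balance together fail with probability at most $0.001$. By Markov's inequality, the instance is regular with probability at least $0.99$ over $u$. The learner is then correct on the ideal log with probability at least $0.99\cdot\frac23-0.001>0.65$. ∎

**Proof of Theorem 4.** Take $\rho=1$, $\beta^0=0$ and $g=\alpha\mathbf e_k$, where $\alpha=2\varepsilon/(\sigma\sqrt G)$. For small $c$,
$$\alpha^2=\frac{2048\,\varepsilon^2N\ln N}{RG^2}\le\frac m{5000R^5M}\le\frac1{4R^2}. \tag{4}$$

Collect round $t$ of all copies into $Z_t\in\mathbb R^{G\times m}$ and $y_t\in\mathbb R^G$. Let $Z_t^k$ be column $k$ of $Z_t$, and let $\mathbb P_k$ be the law for $g=\alpha\mathbf e_k$. By (2), under $\mathbb P_k$:

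- $Z_t$ is standard Gaussian and independent of $(Z_{<t},y_{\le t})$;
- the columns other than $k$ are independent of $(Z^k,y)$;
- the law of $y$ does not depend on $k$.

Let $\mathbb P_0$ have the same marginals, with $Z$ independent of $y$.

Fix the learner's random bits. Its memory after round $t$ of the ideal log is drawn from a kernel $K_t(W_t\mid W_{t-1},Z_t,y_t)$ that does not depend on $k$.

*Step 1: censoring.* Let $f_{t,k}(w,y)$ be the mutual information between $Z_t^k$ and $W_t$, when $Z_t$ is standard Gaussian and $W_t\sim K_t(\cdot\mid w,Z_t,y)$. The columns are independent, so $\sum_kf_{t,k}(w,y)\le M$ for all $w,y$.

Put $h=100RM/m$. The *$k$-censored* learner enters a new absorbing state in the first round with $f_{t,k}(W_{t-1},y_t)>h$. Otherwise it behaves like the original. In each round at most $m/(100R)$ indices exceed $h$. Under $\mathbb P_0$, the probability of censoring, averaged over $k$, is therefore at most $0.01$. Steps 2 and 3 concern the $k$-censored learner under $\mathbb P_k$.

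*Step 2: information stored about column $k$.* Given $(Z^k_{<t},y_{<t})$, the law of $W_{<t}$ is the product of the kernels averaged over the other columns. Compare it with the product of the kernels averaged over all columns, which depends only on $y_{<t}$. Any such reference law bounds mutual information from above by the expected log-ratio. Since $Z^k_s$ is independent of $(W_{s-1},y_s)$, the $s$-th term of that log-ratio has expectation at most $h$. Hence
$$I(W_{<t};Z^k_{<t}\mid y_{<t})\le Rh .$$

*Step 3: information about the next response.* Within one copy, (2) shows that $y$ has covariance $\Sigma\succeq I$. Its cross-covariance with $z$ has norm at most $\alpha R$. Hence $\operatorname{Cov}(y\mid z)\succeq(1-\alpha^2R^2)\Sigma$. Schur complements are monotone, so within the copy
$$\operatorname{Var}(y_t\mid y_{<t},z_{<t})\ge\operatorname{Var}(y_t\mid y_{<t},z)\ge(1-\alpha^2R^2)\operatorname{Var}(y_t\mid y_{<t}).$$

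Consequently, given $y_{<t}$, the standardized vector $y_t$ equals $\sqrt\eta X+\sqrt{1-\eta}\,\zeta$ for some $\eta\le\alpha^2R^2$. Here $X$ is a standard Gaussian function of $Z^k_{<t}$, and $\zeta$ is standard Gaussian and independent of $(X,W_{<t})$. Applying (F2) conditionally on $(W_{<t},y_{<t})$, and then Step 2, gives
$$I(y_t;W_{<t}\mid y_{<t})\le\eta\,I(X;W_{<t}\mid y_{<t})\le\alpha^2R^3h .$$

*Step 4: conclusion.* Consider the censored transcript $(y_1,W_1,\dots,y_R,W_R)$. The law of $W_t$ given the preceding entries is the same under $\mathbb P_k$ and $\mathbb P_0$. Under $\mathbb P_0$, the law of $y_t$ given the preceding entries is its law given $y_{<t}$. By the chain rule and (4), the two transcript laws satisfy
$$\mathrm{KL}(\mathbb P_k\|\mathbb P_0)=\sum_tI(y_t;W_{<t}\mid y_{<t})\le\alpha^2R^4h\le\tfrac1{50}.$$
Pinsker's inequality bounds their total variation distance by $0.1$. For the original learner it follows that
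$$\mathbb P_k(\text{output }k)\le\mathbb P_0(\text{output }k)+\mathbb P_0(k\text{-censoring occurs})+0.1 .$$
The average over $k$ is at most $1/m+0.11$, which contradicts Lemma 2. ∎

**Proof of Theorem 5.** From $i_0$ the chain moves to a uniformly random state $i\in\{1,\dots,m\}$. State $i$ moves to the target with probability $p_i$ and to the sink otherwise. Each $i$ has a twin $i'$ that moves to the sink. Thus $V(i_0)$ is the average of the $p_i$.

Each of the $L$ blocks has $4mb$ transitions, in this order:

- $mb$ episodes from $i_0$;
- $b$ episodes from each twin;
- for each $i$, $b$ *extra* episodes, all from $i$ or all from $i'$.

The extra episodes start from $i'$ in every block but the last. The choice in the last block is specified below.

*Part 1.* Use one-hot features, of norm $1/\sqrt m$ at $i_0$ and of norm $1$ elsewhere. By Chernoff's bound, with probability $1-o(1)$ the episodes from $i_0$ visit each $i$ between $b/2$ and $2b$ times in every block. The log is then $(L,\frac1{8m},6)$-balanced. Theorem 1 applies with $H=2$ and $\mu=80\ln N/(Lb)\le2/L$. Taking $t=2$ bounds the error at $i_0$ by $5\sqrt{\mu/m}\le1/\sqrt m$, except with probability $2e^{-8}+o(1)$.

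*Part 2.* Let $a=\pm60/\sqrt m$, and draw the $p_i$ independently from the density $\nu(p)=1+a(2p-1)$ on $[0,1]$. Its mean is $\frac12\pm10/\sqrt m$. By Chebyshev's inequality, $V(i_0)$ is within $5/\sqrt m$ of this mean with probability at least $0.99$. A successful estimator would therefore identify the sign of $a$ with probability above $0.65$.

Condition on the numbers of visits made to each state by episodes from $i_0$. These are independent of the $p_i$, and with probability $1-o(1)$ all are at most $2Lb$. Consider a state with parameter $p$, with $K$ such visits and $k$ successes among them. Put $K'=K+b$ and $a'=aK'/b$. The collector gives this state its last extra episodes with the probability $\chi$ defined by
$$\nu(p)\chi=\tfrac12+a'\Bigl[k-Kp-\tfrac K{K'}(2p-1)\Bigr],$$
clipped to $[0,1]$. Before clipping, we also have
$$\nu(p)(1-\chi)=\tfrac12-a'\bigl[k-Kp-(2p-1)\bigr].$$

Integration by parts gives, for all $0\le j\le n$,
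$$\int_0^1\binom njp^j(1-p)^{n-j}\bigl[j-np-(2p-1)\bigr]dp=0 . \tag{5}$$
Ignore clipping for the moment. By (5), the probability of no extra episodes and $k$ successes is $1/(2(K+1))$.

For the other branch, take $K'$ independent trials with $k'$ successes in total. The conditional mean of $k-Kp$ is then $\frac K{K'}(k'-K'p)$. By (5) again, the probability of extra episodes and $k'$ successes in total is $1/(2(K'+1))$. Neither probability depends on $a$.

Finally, $|a'|\le180L/\sqrt m$. Hoeffding's inequality gives $|k-Kp|\le2\sqrt{Lb\ln N}$ except with probability $2N^{-4}$. For small $c$ this implies $|a'|(|k-Kp|+1)\le\frac12$, so that no clipping occurs. On the exceptional event, clipping changes $\nu\chi$ by at most $N$. The law for each state thus changes by $O(N^{-3})$ in total variation.

The states are conditionally independent. The visit numbers, the choices of the collector and the success totals together determine all transition counts. The laws of the counts for the two signs are therefore at distance $o(1)$, a contradiction. ∎
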